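# A Short Proof that Two-Layer Boltzmann Machines Find MAP States of Bayesian Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

We revisit Myllymäki's mapping from a Bayesian network to a two-layer Boltzmann machine. His theorem says that the machine, updated one whole layer at a time, converges to a maximum a posteriori (MAP) instantiation of the network under any clamping of its variables. We give a short, self-contained proof. As in the original, the variables may be multivalued, the conditional probabilities are positive, the temperature falls to zero slowly enough, and convergence means that the probability of being in a MAP state tends to one. An explicit logarithmic cooling schedule suffices. One termwise inequality identifies the best states of the machine, and a one-line induction together with a coupling shows that the machine finds them. No convergence theorem for simulated annealing is assumed.

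## 1 Introduction

A Bayesian network describes a joint distribution on discrete variables as a product of local conditional probabilities [11]. When some variables are clamped to observed values, the *MAP problem* asks for a most probable configuration that agrees with the observations. The problem is NP-hard [12], which motivates stochastic methods such as simulated annealing. Myllymäki [7] showed how to run the annealing on a Boltzmann machine with two layers, in which all nodes of a layer change simultaneously. His main result [7, Proposition 5.2] is that this machine converges to a solution of the MAP problem. The construction extends earlier work on binary variables [10] and is related to Smolensky's harmony networks [13]. It is developed further in [8, 9], whose proofs we have not been able to consult.

The argument in [7] has three stages. It quotes the theory of simulated annealing [1, 3] to conclude that the machine maximizes its consensus function. It then argues that a maximizing state encodes a configuration of the network. Finally it evaluates the consensus of such a state.

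Most of the length is hidden in the first stage. The usual elementary proof of the annealing theorem (see [5, 15]) shows that the process forgets its initial state, that each Gibbs probability is eventually monotone in time, and that the distances between successive Gibbs distributions are therefore summable. A theorem on inhomogeneous Markov chains then combines these facts. The second stage has a gap: it asserts that a state whose first layer encodes no configuration has negative consensus, which is false (see Section 5). Tran and d'Avila Garcez [14] prove a related correspondence for weighted Boolean formulas, but there every state of the first layer is a legal assignment, so this difficulty does not arise.

In this study we simplify both parts.

- We compare an arbitrary state of the machine, term by term, with a configuration read from it. This one inequality replaces the second and third stages.
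- We never compare successive Gibbs distributions. Instead we use unnormalized Gibbs weights, which only decrease during cooling, so that a lower bound by these weights is preserved at every step. This removes the eventual monotonicity argument, the summation of distances and the theorem on inhomogeneous chains.

The mapping and the theorem are Myllymäki's, and convergence under logarithmic cooling goes back to Geman and Geman [3]. The coupling we use is Doeblin's [2]. The calculation of the input to a second-layer node is standard and also underlies [7, 14]. Invariant measures that are monotone in time have been used before, in the increasing direction, to study how Markov chains forget their initial state; see Moumeni [6] and the references there. Our contribution is the shorter route to the theorem.

## 2 Bayesian networks

Let $U_1,\dots,U_N$ be variables with finitely many values each, and call a vector $u=(u_1,\dots,u_N)$ of values a *configuration*. A Bayesian network has a directed acyclic graph on the variables and, for each $U_i$, a table of the conditional probabilities of $U_i$ given its parents.

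List the entries of all the tables as $p_1,\dots,p_m$. As in [7], we assume that they are positive. An entry $j$ in the table of $U_i$ prescribes a value for $U_i$ and for each of its parents. We call these variables the *scope* of $j$. Put $\chi_j(u)=1$ if $u$ has the prescribed values, and say that $u$ *selects* $j$. Otherwise put $\chi_j(u)=0$. A configuration selects exactly one entry from each table, and its probability $\mathcal P\{u\}$ is the product of these $N$ entries.

Fix $\lambda^*>-\min_j\ln p_j$ and let $\lambda_j=\ln p_j+\lambda^*>0$. The *potential* of $u$ is

$$V(u)=\sum_{j=1}^m\lambda_j\chi_j(u)=\ln\mathcal P\{u\}+N\lambda^*. \tag{1}$$

## 3 The MAP problem and simulated annealing

Suppose that some variables are clamped, and let $\Omega_E$ be the set of configurations that agree with the clamping. A *MAP state* is a configuration that maximizes $\mathcal P$, or equivalently $V$, on $\Omega_E$. We write $V^*$ for the maximal potential on $\Omega_E$. By (1), $V^*\le N\lambda^*$.

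Simulated annealing seeks the maximum $C^*$ of a function $C$ on a finite set $S$. Let $M$ be the set of maximum points. A *cooling schedule* is a non-increasing sequence of positive temperatures $T(1),T(2),\dots$ tending to zero. Define

$$g_t(s)=\exp\frac{C(s)-C^*}{T(t)},\qquad Z_t=\sum_{s\in S}g_t(s).$$

The weights $g_t$ equal $1$ on $M$ and decrease to $0$ elsewhere. In particular $g_{t-1}\ge g_t$ and $Z_t\to|M|$. We treat weights and distributions as row vectors and compare them entrywise.

**Lemma 3.1** Let $s(0),s(1),\dots$ be a Markov chain on $S$ with arbitrary initial state, whose step $t$ has transition matrix $K_t$. Assume that

- **(A)** $g_tK_t=g_t$ for all $t$;
- **(B)** $K_t(s,s')\ge\varepsilon_t\rho(s')$ for all $t,s,s'$, where $\rho$ is a probability distribution, $0\le\varepsilon_t<1$ and $\sum_t\varepsilon_t=\infty$.

Then $P\{s(t)=s^*\}\to1/|M|$ for every $s^*\in M$.

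**Proof:** Fix $r\ge1$ and start a second copy of the chain at time $r$ from the distribution $\nu_r=g_r/Z_r$. Its distribution at every time $t\ge r$ satisfies $\nu_t\ge g_t/Z_r$, because by induction and (A)

$$\nu_t=\nu_{t-1}K_t\ \ge\ g_{t-1}K_t/Z_r\ \ge\ g_tK_t/Z_r=g_t/Z_r .$$

In particular $\nu_t(s^*)\ge1/Z_r$.

By (B), step $k$ can be carried out by tossing a coin that shows heads with probability $\varepsilon_k$. On heads the new state is drawn from $\rho$, and on tails from $(K_k(s,\cdot)-\varepsilon_k\rho)/(1-\varepsilon_k)$, where $s$ is the current state. Let the two copies share the coins and the draws from $\rho$, and let them move together once they meet. They agree from the first head after time $r$ onwards, so

$$P\{s(t)=s^*\}\ \ge\ \frac1{Z_r}-\prod_{k=r+1}^{t}(1-\varepsilon_k).$$

The product tends to $0$ as $t\to\infty$. Letting $r\to\infty$ afterwards gives $\liminf_t P\{s(t)=s^*\}\ge1/|M|$. These $|M|$ probabilities have sum at most one, so each tends to $1/|M|$. □

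## 4 Boltzmann machines

Our machines have a layer of $n$ *feature nodes* and a layer of $m$ *pattern nodes*, with states $a\in\{0,1\}^n$ and $b\in\{0,1\}^m$. Pattern node $j$ has a bias $\theta_j$ and is joined to feature node $k$ with weight $w_{jk}$. There are no other biases or arcs. Some feature nodes may be clamped, and $S$ denotes the set of states $s=(a,b)$ that respect the clamping. The *consensus* of a state is

$$C(a,b)=\sum_{j=1}^m b_jI_j(a),\qquad I_j(a)=\theta_j+\sum_{k=1}^n w_{jk}a_k .$$

The *net input* of pattern node $j$ is $I_j(a)$, and that of feature node $k$ is $\sum_jw_{jk}b_j$.

Round $t$ of the updating process updates all the pattern nodes at once, and then all the free feature nodes at once. Each node being updated turns on, independently of the others, with probability $1/(1+e^{-I/T(t)})$, where $I$ is its net input. Let $K_t$ be the transition matrix of this round. We check the two conditions of Lemma 3.1.

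**Condition (A).** With one layer held fixed, $C$ is an affine function of the other layer whose coefficients are the net inputs. Hence $g_t$ is proportional to a product of factors $e^{xI/T(t)}$, one for each node being updated, where $x\in\{0,1\}$ is the state of the node. The updating rule therefore redraws the layer with probabilities proportional to $g_t$. This preserves $g_t$; for the pattern layer, for instance,

$$\sum_b g_t(a,b)\,\frac{g_t(a,b')}{\sum_{b''}g_t(a,b'')}=g_t(a,b').$$

Applying this to both layers gives $g_tK_t=g_t$.

**Condition (B).** Since $C(a,0)=0$, the probability that all pattern nodes turn off is

$$\frac{1}{\sum_b e^{C(a,b)/T(t)}}\ \ge\ 2^{-m}e^{-C^*/T(t)}=:\varepsilon_t .$$

When this happens, every free feature node has net input zero and is set by a fair coin. Thus (B) holds, with $\rho$ uniform on the states of $S$ that have $b=0$, provided that

$$\sum_{t}e^{-C^*/T(t)}=\infty. \tag{2}$$

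## 5 Solving the MAP problem by Boltzmann machines

The machine $\mathrm{BM}_2$ of [7] has a feature node for each value of each variable and a pattern node for each table entry. The parameters of pattern node $j$ are as follows.

1. For each variable in the scope of $j$, the weight to the node of the prescribed value is $\lambda_j$, and the weight to the node of any other value is $-\lambda_j$.
2. All its other weights are zero.
3. Its bias is $\theta_j=-(n_j-1)\lambda_j$, where $n_j$ is the size of the scope.

The bias is printed in [7] without the minus sign. It must be subtracted, since the proof there uses that a matching pattern node has net input $\lambda_j$. A variable is clamped by holding the node of its observed value on and its other nodes off.

Let $d_j(a)$ count the *mismatches* of pattern node $j$: the feature nodes of weight $\lambda_j$ that are off, and those of weight $-\lambda_j$ that are on. Then

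$$I_j(a)=\lambda_j\bigl(1-d_j(a)\bigr).$$

The *code* of a configuration $u$ is the state in which exactly the feature nodes of $u_1,\dots,u_N$ are on and $b_j=\chi_j(u)$ for all $j$. In a code, a selected entry has no mismatches, so the consensus is $V(u)$. An unselected entry has at least two mismatches, since for some variable the prescribed node is off and another node is on.

**Lemma 5.1** For every state $s\in S$ there is a configuration $u\in\Omega_E$ such that $C(s)\le V(u)$, with equality only if $s$ is the code of $u$.

**Proof:** Let $s=(a,b)$. If exactly one node of $U_i$ is on, let $u_i$ be its value. Otherwise choose $u_i$ arbitrarily. Then $u\in\Omega_E$, and $d_j(a)=0$ implies $\chi_j(u)=1$. Hence

$$b_j\bigl(1-d_j(a)\bigr)\le\chi_j(u)\qquad\text{for all } j. \tag{3}$$

Multiplying by $\lambda_j>0$ and summing gives $C(s)\le V(u)$.

Equality requires equality in (3) for every $j$. Each entry selected by $u$ then has $b_j=1$ and $d_j(a)=0$. The scopes of these entries cover all the variables, so exactly the feature nodes of $u$ are on. Every other entry now has $d_j(a)\ge2$, which forces $b_j=0$. □

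The theorem follows at once.

**Proposition 5.2** Consider a Bayesian network with positive conditional probabilities, any clamping of its variables, and the correspondingly clamped machine $\mathrm{BM}_2$.

1. The states of maximal consensus are exactly the codes of the MAP states.
2. Let the cooling schedule satisfy $\sum_te^{-V^*/T(t)}=\infty$, as $T(t)=N\lambda^*/\ln(t+1)$ does. Then, from any initial state, the probability that the machine is in the code of a MAP state after round $t$ tends to one. In the limit all MAP states are equally likely.

**Proof:** The code of $u$ has consensus $V(u)$, so Lemma 5.1 gives $C^*=V^*$ and the first claim. The assumption on the schedule is now (2), so Lemma 3.1 gives the second claim. For the schedule named, $V^*\le N\lambda^*$ implies $e^{-V^*/T(t)}\ge1/(t+1)$. □

This completes the proof. The remaining remarks relate it to the statement in [7].

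**The gap in the original argument.** Take two unconnected, unclamped variables. Turn on one feature node of the first variable and the pattern node $j$ that matches it, and leave everything else off. The feature layer encodes no configuration, yet the consensus is $\lambda_j>0$, contrary to the assertion in the proof of [7, Lemma 5.1]. The conclusion of that lemma, that the machine converges to a code, is nevertheless true and is contained in Proposition 5.2.

**The cooling condition.** The source asks that the temperature fall slowly enough, in the sense of [3]. Condition (2) covers the schedules of that classical theorem. Indeed, it holds whenever $T(t)\ge\gamma/\ln(t+1)$ for large $t$ with $\gamma\ge C^*$, and $C^*$ is at most the range of $C$ because $C$ takes the value zero.

Some condition of logarithmic type is unavoidable. In any code, each node has a net input of absolute value at least $\lambda_{\min}=\min_j\lambda_j$ that favours its present state. So if $\sum_te^{-\lambda_{\min}/T(t)}<\infty$, a machine started in the code of a non-MAP configuration stays there forever with positive probability.

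**The order of the layers.** The rounds may equally well begin with the feature layer. Condition (A) is unchanged, and in the coupling a head turns the pattern layer off in both copies. The next round depends only on that layer, so the copies agree one round later.

**Zero probabilities.** These are excluded in [7] by the choice of $\lambda^*$, but they can be admitted when the evidence has positive probability. Let $q$ be the least positive entry, and replace each zero entry by a number $\delta$ with $0<\delta<q^N$ before building the machine. A configuration that selects a replaced entry has product at most $\delta$, which is below the probability of any possible configuration. The maximizers on $\Omega_E$ are therefore unchanged, and the proof applies because it never uses that the tables are normalized.

## 6 Conclusion and future work

We have proved that, for positive conditional probabilities and sufficiently slow cooling, Myllymäki's two-layer machine solves the MAP problem with probability tending to one. The proof rests on inequality (3), on the monotonicity of the unnormalized Gibbs weights, and on the fact that the machine forgets its past whenever its pattern layer is switched off.

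The result is asymptotic and gives no polynomial bound on the running time. We also do not claim that $V^*$ is the least admissible constant in a logarithmic schedule. Hajek [4] determined the sharp constant for chains of Metropolis type, and it would be interesting to express the corresponding constant for $\mathrm{BM}_2$ directly in terms of the Bayesian network.
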